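\documentclass[12pt]{iopart}
\usepackage{amssymb}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\bU}{\mbox{\boldmath $U$}}
\newcommand{\bX}{\mbox{\boldmath $X$}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calJ}{{\cal J}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\dd}{{\rm d}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[States that Can Host a Condensate]{How Many States Can Host a
Bose--Einstein Condensate in the Large Deviations Regime?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
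We consider independent geometric occupation numbers, whose parameters fill a
closed subinterval of $(0,1)$ with some density, conditioned on $k$ linear
inequality constraints with continuous non--negative weights. Merhav and Kafri
showed that such a rare event may be realized by Bose--Einstein condensation.
In the cases they treated, the condensate visits finitely many states as the
thresholds vary. We determine how large this set of states can be. For
$k\le 3$, it has measure zero with respect to the density of states, whatever
the weights. The same is true for $k\ge 4$ if the weights are H\"older
continuous with exponent $(k-2)/(k-1)$. Both statements are sharp: for every
$k\ge 4$ and every smaller exponent, we construct weights such that, for any
bounded density, every state is the sole location of the condensate for
suitable thresholds. For densities bounded between positive constants, we also
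find the supremum of the Hausdorff dimension of the set of condensing states,
in closed form, for all $k\ge 2$ and all H\"older exponents in $(0,1)$.
Consequences for tandem queues and for data compression are described.
\end{abstract}

\maketitle

\section{Introduction}

A large fluctuation of a sum of independent random variables is sometimes
shared among all the terms, and sometimes carried by a vanishing fraction of
them. The second mechanism is a probabilistic counterpart of Bose--Einstein
condensation (BEC). It describes jams in disordered hopping models
\cite{Evans96} and bottlenecks in networks of queues \cite{Jackson57}. In such
systems, the location of the jam matters as much as its probability.

Merhav and Kafri \cite{MK10} studied this mechanism for independent geometric
variables with different parameters, conditioned on one or two linear
constraints. For two constraints they found seven phases, assuming that the
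condensing state does not depend on the fugacities. They gave an example where
it jumps between two values, and observed that any finite number of values can
be handled. They set aside the possibility of a continuum of values, because
it seemed to require the density of states to vanish on that continuum. On the
other hand, they remarked, for a single constraint, that a cusp of the weight
function can replace a zero of the density. This raises the question of how
many states can serve as such cusps, when only finitely many fugacities are
available to select among them.

Later work on condensation under several constraints went in other directions.
Szavits-Nossan, Evans and Majumdar \cite{SEM14} and Nam \cite{Nam20} treat
non--linear statistics of identically distributed variables, where all sites
are equivalent. Escobedo, Germain, La and Menegaki \cite{EGLM24} fix the mass
and the energy of a gas with a general continuous dispersion relation, and
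find the condensate at the extrema of that relation. In maximum entropy moment
problems, the singular part of a solution is known to lie on the zero set of a
dual function \cite{BL93,RKL16}. That description applies to one choice of the
constraint values at a time. We know of no earlier result on how large the
union of these zero sets can be.

In this paper, we answer this question in the model of \cite{MK10}. With at
most three constraints, the states that can host a condensate form a null set
for the density of states. With four constraints, they can fill the entire
interval, although the density vanishes nowhere. We find the exact degree of
smoothness of the weights at which this ceases to be possible, and the optimal
bound on the Hausdorff dimension of the set in all the remaining cases.

The paper is organized as follows. Section 2 describes the results informally.
Section 3 defines the condensing states and explains their probabilistic
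meaning. Section 4 proves the impossibility results, and Section 5 gives the
matching construction. Section 6 deals with Hausdorff dimension, and Section 7
with applications. Two proofs are deferred to the appendices.

\section{An Informal Look at the Results}

Consider $M$ exponential servers in tandem, fed by a Poisson stream. In steady
state, the queue lengths $n_0,\ldots,n_{M-1}$ have the distribution
\cite{Jackson57}
\begin{equation}
\label{prod}
\mbox{P}(\{n_i\})=\prod_{i=0}^{M-1}(1-p_i)p_i^{n_i},
\end{equation}
where $p_i$ is the utilization of server $i$. We call a value $t$ of this
parameter a {\it state}. Suppose that $k$ weighted sums
$\sum_i u_j(p_i)n_i$ are monitored, and that all of them are found to exceed
given thresholds $MU_j$. We keep the weights $u_j$ fixed, vary the thresholds,
and ask at which states a jam can appear.

The conditioning replaces $t$ by
$tz_1^{u_1(t)}\cdots z_k^{u_k(t)}=e^{-h(t)}$, where the $z_j$ are fugacities.
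We call $h$ the {\it gap}. A condensate can form at $t$ if the gap vanishes
there while $1/h$ remains integrable, so that the other sites have a finite
capacity. Our results on the set $\calC$ of such states are the following.
\begin{enumerate}
\item If $k\le 3$, then $\calC$ is a null set for the density of states, for
all continuous weights.
\item If $k\ge 4$, the same holds for weights that are H\"older continuous
with exponent $\alpha\ge(k-2)/(k-1)$.
\item If $k\ge 4$, $\alpha<(k-2)/(k-1)$ and the density is bounded, there are
$\alpha$--H\"older weights for which $\calC$ is the whole interval. The
condensate then slides through all the states as the thresholds move along a
continuous curve.
\item If the density is bounded between positive constants, the supremum of
the dimension of $\calC$ is given by eq.\ (\ref{dimformula}) below. For
example, it equals $3/4$ for two constraints and $\alpha=1/2$.
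\end{enumerate}

The following heuristics, which are not used in the proofs, explain these
numbers. Constrain the particle number and the total momentum of an ideal Bose
gas in $d$ dimensions, so that $k=d+1$. The condensate can then be boosted to
any momentum, the gap is quadratic around that momentum, and its inverse is
locally integrable only for $d\ge 3$. Item (i) says that no choice of weights
and density can do with fewer constraints than this gas does.

As for the exponent, take $N$ equally spaced states, each selected by its own
fugacity vector. These vectors lie on a surface of dimension $d=k-1$, so their
spacing is at best about $N^{-1/d}$. The weights of neighboring states differ
by about $N^{-\alpha}$. The gap at a neighbor of the condensate is at most of
the order of the product of these two differences, and integrability requires
it to be larger than $1/N$. This suggests the condition $\alpha+1/d<1$. The
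argument is incomplete, because states with neighboring fugacities need not be
neighbors themselves. The proof deals with this by using all scales together.

\section{The Condensing States}

We make the following assumptions throughout. The parameters $p_i$ in
(\ref{prod}), which may depend on $M$, lie in a closed interval
$\calT\subset(0,1)$. Their empirical distribution converges weakly to a
measure $\mu(\dd t)=g(t)\dd t$ with support $\calT$. There are $k\ge 2$ weights
$u=(u_1,\ldots,u_k)$, which are continuous and non--negative on $\calT$, and
none of them is identically zero. (A single constraint may be listed twice.)
We write $d=k-1$. The event of interest is
$$\bX=\{S\ge MU\},\qquad S=\sum_i u(p_i)n_i,$$
where $U\in\reals^k$ and the inequality is componentwise. The letters $c$ and
$C$ denote positive constants that may change from line to line, and
$a\asymp b$ means $cb\le a\le Cb$.

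Let $\epsilon(t)=\ln(1/t)$. In terms of $\theta_j=\ln z_j$, the gap and the
set of admissible fugacities are
$$h_\theta(t)=\epsilon(t)-\theta\cdot u(t),\qquad
\calA=\{\theta\in[0,\infty)^k:~h_\theta\ge 0~\mbox{on}~\calT\}.$$
The set $\calA$ is compact and convex. Let $\calZ_\theta$ be the zero set of
$h_\theta$ in $\calT$. We say that $\theta\in\calA$ has {\it finite capacity}
if $\int\dd\mu/h_\theta<\infty$, and in that case we put
$$\rho_\theta(\dd t)=\frac{\mu(\dd t)}{e^{h_\theta(t)}-1},\qquad
\bU(\theta)=\int u\,\dd\rho_\theta.$$
The set of {\it condensing states} is
\begin{equation}
\calC=\bigcup\{\calZ_\theta:~\theta\in\calA~\mbox{has finite capacity}\}.
\end{equation}
This is the criterion used in \cite{MK10}. To relate it to the conditional
distribution, define
$$\calJ(\theta,U)=\theta\cdot U-\Lambda(\theta),\qquad
\Lambda(\theta)=\int\ln\frac{1-t}{1-e^{-h_\theta(t)}}\,\mu(\dd t),$$
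and, for a function $f$ on $\calT$, let $N_M(f)=M^{-1}\sum_if(p_i)n_i$.

\begin{proposition}
\label{prop}
For every $U$, the function $\calJ(\cdot,U)$ attains its maximum on $\calA$.
Any maximizer $\theta$ has finite capacity, and
$\Pr\{\bX\}=\exp\{-M\calJ(\theta,U)+o(M)\}$. The following limits hold in
probability, conditionally on $\bX$.

(a) If $f$ is continuous and vanishes near $\calZ_\theta$, then
$N_M(f)\to\int f\dd\rho_\theta$.

(b) Let $\theta\in\calA$ have finite capacity, let $\calZ_\theta=\{t\}$, and
let $U=\bU(\theta)+m\,u(t)$ with $m>0$. Then $\theta$ is a maximizer, and
$N_M(f)\to\int f\dd\rho_\theta+mf(t)$ for every continuous $f$.
\end{proposition}

By (a), no choice of $U$ produces a condensate outside $\calC$. In the
situation of (b), we say that $t$ is the {\it sole location} of the
condensate. Condensation is meant here in the generalized sense of
\cite{BLP86}: a macroscopic number of particles occupy sites whose parameters
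tend to $t$. A statement about a single site is given in Section 7.
Proposition \ref{prop} is of a familiar kind (compare \cite{BL93,Najim02}),
and we prove it in Appendix A for completeness.

\section{Few Constraints or Smooth Weights}

\begin{theorem}
\label{null}
Suppose that $k\le 3$, or that $k\ge 4$ and $u$ is H\"older continuous with
exponent $(k-2)/(k-1)$. Then $\mu(\calC)=0$.
\end{theorem}

The idea is to pick a random condensing state together with its fugacity, and
then to resample the state so that it retains little information on the
fugacity, while the gap stays small. If this can be done cheaply enough, then
small gaps are too common for the capacity to be finite. Entropies $H$, mutual
informations $I$ and divergences $\KL$ are measured in bits \cite{CT06}.

Put $y(t)=u(t)/\epsilon(t)$ and
$$G(t,\theta)=\frac{h_\theta(t)}{\epsilon(t)}=1-\theta\cdot y(t).$$
For an integer $L$, the set of pairs $(t,\theta)\in\calT\times\calA$ with
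$h_\theta(t)=0$ and $\int\dd\mu/h_\theta\le L$ is compact, by Fatou's lemma.
Its projection $\calC_L$ on $\calT$ is compact, and $\calC=\bigcup_L\calC_L$.
For $t\in\calC_L$, let $\theta(t)$ be the lexicographically smallest partner
of $t$ in this set of pairs, which is a Borel function of $t$.

Let $\sigma$ be a probability measure on $\calC_L$, let $T$ have law $\sigma$,
and let $\nu$ be the law of $\Theta=\theta(T)$. Then $G(T,\Theta)=0$, and
\begin{equation}
\label{finite}
\int\!\!\int\frac{\mu(\dd t)\,\nu(\dd\theta)}{G(t,\theta)}<\infty.
\end{equation}

The boundary of a compact convex subset of $\reals^k$ meets at most $C2^{da}$
dyadic cubes of side $2^{-a}$, because it is the image of an enclosing sphere
under the nearest point projection, which is Lipschitz. We use this twice.
First, $\Theta$ lies on the boundary of $\calA$. Hence the dyadic cube $Z_b$
of side $2^{-b}$ that contains $\Theta$ satisfies $H(Z_b)\le db+C$. Second,
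$y(T)$ maximizes the non--zero linear form $\Theta$ over $y(\calT)$, so it
lies on the boundary of the convex hull of $y(\calT)$. Hence the dyadic cube
$Y_a$ of side $2^{-a}$ that contains $y(T)$ satisfies $H(Y_a)\le da+C$. We
redefine $Z_0$ and $Y_0$ to be constant.

By a {\it quantizer} we mean a sequence $X_0,X_1,\ldots$ of finitely valued
functions of $T$ such that $X_0$ is constant, $X_a$ determines $X_{a-1}$, and
$X_a$ determines $y(T)$ to within $C2^{-a}$. The sequence $\{Y_a\}$ is one
example. If $u$ is $\alpha$--H\"older, another is $\{J_a\}$, where $J_a$ is
the interval that contains $T$ in the partition of $\calT$ into
$2^{\lceil a/\alpha\rceil}$ equal parts.

The first lemma performs the resampling. Quantized couplings are a standard
tool in entropic optimal transport \cite{CPT22,EN22}. We combine them with a
truncation to the pairs of scales with $a+b\le r$, as in Smolyak's method
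\cite{Smolyak63}.

\begin{lemma}
\label{couple}
For any quantizer, there are joint distributions of pairs $(T_r,\Theta)$,
$r=1,2,\ldots$, with marginals $\sigma$ and $\nu$, such that
$\langle G(T_r,\Theta)\rangle\le Cr2^{-r}$ and, for all integers
$1\le A\le N$,
\begin{equation}
\label{info}
\sum_{r=1}^NI(T_r;\Theta)\le\sum_{a<A}H(X_a)+\frac{d}{2}(N-A)^2+CN.
\end{equation}
\end{lemma}

\pf Draw $\Theta$ from $\nu$, and let $X_0'=X_0$. For $a=1,\ldots,r$ in turn,
draw $X_a'$ from the conditional law of $X_a$ given $(X_{a-1},Z_{r-a})$,
evaluated at $(X_{a-1}',Z_{r-a}(\Theta))$. Finally, draw $T_r$ from the
conditional law of $T$ given $X_r=X_r'$. Since $Z_{r-a+1}$ determines
$Z_{r-a}$, induction on $a$ shows that $(X_a',Z_{r-a})$ has the law of
$(X_a,Z_{r-a})$. In particular, $T_r$ has law $\sigma$, and $(X_a',Z_b)$ has
the law of $(X_a,Z_b)$ whenever $a+b\le r$.

Expand $y(T)=\sum_{a\ge 0}y^{(a)}$ and $\Theta=\sum_{b\ge 0}\Theta^{(b)}$ into
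martingale differences along $\{X_a\}$ and $\{Z_b\}$, the terms of index zero
being the means. Then $y^{(a)}$ is a function of $X_a$ of norm at most
$C2^{-a}$, and $\Theta^{(b)}$ is a function of $Z_b$ of norm at most
$C2^{-b}$. For $a+b\le r$, the expectation of $\Theta^{(b)}\cdot y^{(a)}$ is
the same for $(T_r,\Theta)$ as for $(T,\Theta)$. As $G(T,\Theta)=0$, we get
$$\langle G(T_r,\Theta)\rangle\le C\sum_{a+b>r}2^{-a-b}\le Cr2^{-r}.$$

For $a,b\ge 1$, let $m_{ab}=I(X_a;Z_b|X_{a-1},Z_{b-1})\ge 0$, computed for the
original pair. By the chain rule,
\begin{eqnarray*}
I(T_r;\Theta)&=&I(X_r';\Theta)
=\sum_{a=1}^r[H(X_a|X_{a-1})-H(X_a|X_{a-1},Z_{r-a})]\\
&=&\sum_{a+b\le r}m_{ab}.
\end{eqnarray*}
The chain rule also gives $\sum_bm_{ab}\le H(X_a|X_{a-1})$ and
$\sum_am_{ab}\le H(Z_b|Z_{b-1})$. With $B=N+1-A$, it follows that
\begin{eqnarray*}
\sum_{r=1}^NI(T_r;\Theta)&=&\sum_{a,b}m_{ab}(N+1-a-b)_+\\
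&\le&\sum_{a,b}m_{ab}[(A-a)_++(B-b)_+]\\
&\le&\sum_{a<A}H(X_a)+\sum_{b<B}H(Z_b).
\end{eqnarray*}
Inserting $H(Z_b)\le db+C$ gives (\ref{info}). \epf

The second lemma shows that (\ref{finite}) limits how cheap such couplings can
be.

\begin{lemma}
\label{diverge}
There is no sequence of probability measures $\pi_r$ on $\calT\times\calA$
such that, for some constant $C$ and all $r,N\ge 1$,
$$\int G\,\dd\pi_r\le Cr2^{-r}\quad\mbox{and}\quad
\sum_{r=1}^N\KL(\pi_r\|\mu\times\nu)\le\frac{N^2}{2}+CN.$$
\end{lemma}

\pf Suppose there is one. Put $\eta_r=Cr2^{-r}$ and
$\psi_r=\eta_r/(G+\eta_r)^2$. For $r\ge 2$ we have
$\eta_{r+1}\le\frac{3}{4}\eta_r$. Summing separately over $\eta_r\le G$ and
$\eta_r>G$, we see that $\sum_r\psi_r$ is at most a constant times $1/G$. Two
applications of Jensen's inequality give
\begin{eqnarray*}
\log_2\int\psi_r\,\dd(\mu\times\nu)&\ge&
\int\log_2\psi_r\,\dd\pi_r-\KL(\pi_r\|\mu\times\nu)\\
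&\ge&-\log_2(4\eta_r)-\KL(\pi_r\|\mu\times\nu).
\end{eqnarray*}
Let $\omega_r=\KL(\pi_r\|\mu\times\nu)-r-C$. Then
$$\int\psi_r\,\dd(\mu\times\nu)\ge\frac{c}{r}\,2^{-\omega_r}
\ge\frac{c}{r}(1-\omega_r\ln 2).$$
All partial sums of $\{\omega_r\}$ are non--positive, so summation by parts
gives $\sum_{r\le N}\omega_r/r\le 0$. Thus the integral in (\ref{finite}) is
at least $c\sum_{r\le N}1/r$ for every $N$, which is a contradiction. \epf

\noindent{\it Proof of Theorem \ref{null}.} Suppose that $\mu(\calC_L)>0$, and
let $\sigma$ be $\mu$ conditioned on $\calC_L$. If $\pi_r$ is the law of
$(T_r,\Theta)$, then
$$\KL(\pi_r\|\mu\times\nu)=I(T_r;\Theta)-\log_2\mu(\calC_L).$$
If the quantizer satisfies $H(X_a)\le\kappa a+C$, we take
$A=\lceil dN/(\kappa+d)\rceil$ in (\ref{info}) and obtain
\begin{eqnarray}
\sum_{r=1}^N\KL(\pi_r\|\mu\times\nu)
&\le&\frac{\kappa A^2+d(N-A)^2}{2}+CN\nonumber\\
&\le&\frac{\kappa d}{\kappa+d}\cdot\frac{N^2}{2}+CN.
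\label{harmonic}
\end{eqnarray}
For $k\le 3$, use $\{Y_a\}$ and $\kappa=d$. The coefficient of $N^2/2$ is then
$d/2\le 1$. (This is the exponent that also governs the approximation of
convex bodies by polytopes \cite{Dudley74}.) For $k\ge 4$, use $\{J_a\}$ and
$\kappa=1/\alpha=d/(d-1)$. The coefficient is then exactly $1$. Both cases
contradict Lemma \ref{diverge}. \epf

\section{Four or More Constraints}

We now show that neither the number three nor the exponent in Theorem
\ref{null} can be improved.

\begin{theorem}
\label{all}
Let $k\ge 4$ and $0<\alpha<(k-2)/(k-1)$. There are positive $\alpha$--H\"older
weights, constants $c>0$ and $0<\gamma<1$, and a continuous curve
$\theta:\calT\to\calA$, such that
\begin{equation}
\label{cusp}
h_{\theta(t)}(t)=0,\qquad h_{\theta(t)}(s)\ge c|s-t|^\gamma
\qquad\mbox{for all }s,t\in\calT.
\end{equation}
The ratios $u_j/\epsilon$ can be made uniformly as close to $1$ as desired.
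If $g$ is bounded, then $\calC=\calT$, and for every $t\in\calT$ and $m>0$,
the thresholds $U=\bU(\theta(t))+m\,u(t)$ make $t$ the sole location of a
condensate of mass $m$. These thresholds depend continuously on $t$.
\end{theorem}

We shall place the states on a fractal arc in $\reals^d$, and lift the arc to
the graph of a convex function that is sharply curved at all of its points.
The tangent planes of the graph will supply the fugacities.

\step{Step 1: a convex function.} For a differentiable convex function
$\varphi$ on $\reals^d$, let
$$B_\varphi(x',x)=\varphi(x')-\varphi(x)-\nabla\varphi(x)\cdot(x'-x)\ge 0.$$
Fix a constant $C_0$. Call a finite set $V\subset\ints^d$ a {\it $W$--grid} if
there is a family of at most $C_0W$ affine functions $\ell(x)=a\cdot x-b$,
with $a\in\ints^d$ and $|a|\le C_0$, such that each point of $V$ is a common
zero of $d$ of them with linearly independent vectors $a$. The basic example
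is $\{0,\ldots,W-1\}^d$.

\begin{lemma}
\label{convex}
Let $d\ge 1$, $q\ge 2$, and let $V$ be a $W$--grid. Let $K$ be a compact
subset of the closed unit ball with
$K\subset\bigcup_{v\in V}q^{-1}(v+R_vK)$, where the matrices $R_v$ are
orthogonal. Then there is a continuously differentiable convex function
$\varphi$ with $|\nabla\varphi|\le 1$ such that, for $x\in K$ and
$|x'-x|\le 2$,
$$B_\varphi(x',x)\ge c|x'-x|^{1+\beta},\qquad
\beta=\frac{\ln(C_1W)}{\ln q}.$$
The constant $C_1\ge 2$ depends only on $d$ and $C_0$.
\end{lemma}

\pf Until the last display, all constants depend only on $d$ and $C_0$. A
scalar lower bound on a Hessian refers to its smallest eigenvalue. The
function $f=W^{-1}\sum_\ell\sqrt{1+\ell^2}$ is convex, and $|\nabla f|\le C$.
On the ball of radius $3$ about any $v\in V$ we have $\nabla^2f\ge c/W$. To
see this, keep the $d$ terms associated with $v$, and note that only finitely
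many invertible integer matrices have entries bounded by $C_0$.

We construct smooth convex functions $f_m$ with $f_m(0)=0$,
$|\nabla f_m|\le 1$, and
\begin{equation}
\label{hess}
\nabla^2f_m(x)\ge c_0\left(\frac{q}{C_2W}\right)^m
\qquad\mbox{if }\dist(x,K)\le q^{-m}.
\end{equation}
Start with $f_0=\sqrt{1+|x|^2}-1$. Fix a smooth function $0\le\chi\le 1$ that
equals $1$ for $|x|\le 2$ and vanishes for $|x|\ge 3$. Given $f_m$, put
$$\tilde f(x)=f(x)+\frac{c'}{W}\sum_{v\in V}(\chi f_m)(R_v^{-1}(x-v)).$$
The gradient of $\chi f_m$ and the matrix
$\nabla^2(\chi f_m)-\chi\nabla^2f_m$ are bounded independently of $m$, and
they vanish for $|x|\ge 3$. Each point is within distance $3$ of at most $7^d$
points of $V$. Therefore, if $c'$ is small enough, $\nabla^2f$ absorbs these
error matrices, and
$$\nabla^2\tilde f(x)\ge\frac{c'}{W}\sum_{v\in V}
R_v\,(\chi\nabla^2f_m)(R_v^{-1}(x-v))\,R_v^{-1}\ge 0.$$
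Also $|\nabla\tilde f|\le C'$ for some $C'\ge 1$. Let
$f_{m+1}(x)=[\tilde f(qx)-\tilde f(0)]/(C'q)$. If $\dist(x,K)\le q^{-m-1}$,
then for some $v$ the point $R_v^{-1}(qx-v)$ is within $q^{-m}$ of $K$, and
$\chi=1$ there. This proves (\ref{hess}) for $m+1$, with $C_2=C'/c'$.

Now let $\varphi=\sum_{m\ge 0}2^{-m-1}f_m$ and $C_1=2C_2$. Given $x\in K$ and
$0<|x'-x|\le 2$, take the smallest $m\ge 0$ with $q^{-m}\le|x'-x|$, so that
$q^{-m}\ge|x'-x|/q$. We keep only the $m$th term of $\varphi$, and use
(\ref{hess}) on the initial part, of length $q^{-m}$, of the segment from $x$
to $x'$. This gives
$$B_\varphi(x',x)\ge\frac{c_0}{4}\left(\frac{q}{C_1W}\right)^mq^{-2m}
=\frac{c_0}{4}\,q^{-m(1+\beta)}\ge c|x'-x|^{1+\beta},$$
as required. \epf

\step{Step 2: an arc.} The set $K$ will be a snowflake curve of the von Koch
type (compare \cite{Assouad83}). Its generator must be a lattice path that
travels a distance much larger than $W$ and is nevertheless a $W$--grid. A
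long straight segment does not have this property. We use instead a zigzag
with a different period in each transversal direction. The details are in
Appendix B, and the outcome is the following.

\begin{lemma}
\label{arc}
Let $d\ge 3$, let $w\le W\le w^d$ be positive even integers, and put
$$q=32dw^d+W-1,\qquad n=2(17d-1)w^d+W^d-1.$$
There is a curve $x:\calT\to\reals^d$ with
$|x(s)-x(t)|\asymp|s-t|^{\ln q/\ln n}$ whose image $K$ satisfies the
hypotheses of Lemma \ref{convex}, with $C_0$ depending only on $d$.
\end{lemma}

Since $d\ge 3$, we can choose $\alpha_0$ with
$\max\{\alpha,1/d\}<\alpha_0<1-1/d$. Take
$W=2\lfloor w^{1/\alpha_0}/2\rfloor$. For large $w$, we have $w\le W\le w^d$,
$q\asymp w^d$ and $n\asymp W^d$. Thus, as $w\to\infty$,
$$\alpha'\equiv\frac{\ln q}{\ln n}\to\alpha_0,\qquad
\gamma\equiv\alpha'(1+\beta)=\frac{\ln(C_1Wq)}{\ln n}\to\alpha_0+\frac{1}{d}.$$
Fix $w$ so large that $\alpha'>\alpha$ and $\gamma<1$. Then $x$ is
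$\alpha$--H\"older, and $B_\varphi(x(s),x(t))\ge c|s-t|^\gamma$.

\step{Step 3: the weights.} Let $\Phi(t)=\varphi(x(t))$ and
$\xi(t)=\nabla\varphi(x(t))$. For small $\delta>0$, define $u=\epsilon y$ by
\begin{equation}
\label{weights}
y_j=1+\delta x_j\quad(j\le d),\qquad
y_k=1-\delta\sum_{j\le d}x_j-\delta^2\Phi.
\end{equation}
These weights are positive and $\alpha$--H\"older, and $y_j\to 1$ uniformly as
$\delta\to 0$. The vector
$\zeta(t)=(1+\delta\xi_1(t),\ldots,1+\delta\xi_d(t),1)$ has positive
components, and
$$\zeta(t)\cdot y(s)=k+\delta\sum_j\xi_j(t)
+\delta^2[\xi(t)\cdot x(s)-\Phi(s)].$$
Hence $\theta(t)=\zeta(t)/[\zeta(t)\cdot y(t)]$ is continuous and satisfies
\begin{equation}
\label{gap}
h_{\theta(t)}(s)=\frac{\delta^2\epsilon(s)}{\zeta(t)\cdot y(t)}
\left[\Phi(s)-\Phi(t)-\xi(t)\cdot(x(s)-x(t))\right].
\end{equation}
The expression in square brackets is $B_\varphi(x(s),x(t))$, and
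(\ref{cusp}) follows.

If $g$ is bounded, then (\ref{cusp}) makes the functions $1/h_{\theta(t)}$
uniformly integrable. So every $\theta(t)$ has finite capacity, and
$\bU(\theta(t))$ is continuous in $t$. Proposition \ref{prop}(b) completes the
proof of Theorem \ref{all}. \epf

\section{The Dimension of the Set of Condensing States}

When Theorem \ref{null} applies, $\calC$ can still be uncountable. The same
tools determine how large it can be.

\begin{theorem}
\label{dim}
Let $k\ge 2$ and $0<\alpha<1$, and let $g$ be bounded between two positive
constants. The supremum of the Hausdorff dimension of $\calC$ over all
$\alpha$--H\"older weights is
\begin{equation}
\label{dimformula}
D(k,\alpha)=\min\left\{1,~1+\frac{\alpha(k-3)}{2},~D_+\right\},
\end{equation}
where
$$D_+=\frac{1-\alpha+\sqrt{(1-\alpha)^2+4(k-1)\alpha(1-\alpha)}}{2}.$$
For every $0<D<D(k,\alpha)$, there are positive $\alpha$--H\"older weights and
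a Cantor set of dimension $D$, each point of which is the sole location of the
condensate for suitable thresholds.
\end{theorem}

\pf Define
$$F(D)=\frac{1-D}{\alpha}+\min\left\{\frac{d}{2},~\frac{dD}{D+\alpha d}\right\}.$$
The inequality $F(D)>1$ is equivalent to the pair of inequalities
$D<1+\alpha(d-2)/2$ and $D^2-(1-\alpha)D<d\alpha(1-\alpha)$. For $0<D<1$, it
is therefore equivalent to $D<D(k,\alpha)$.

\step{The upper bound.} Let $0<D<\dim\calC$. We must show that $F(D)>1$. Some
$\calC_L$ has positive $D$--dimensional Hausdorff measure. By Frostman's lemma
\cite[Theorem 8.8]{Mattila95}, this compact set carries a probability measure
$\sigma$ with $\sigma(J)\le C|J|^D$ for all intervals $J$. We use this
$\sigma$ in Section 4. With $\kappa=D/\alpha$, we have
$H(J_r)\ge\kappa r-C$.

Since $\sigma$ may be singular, we smooth the pairs given by Lemma
\ref{couple}. Let $T_r'$ be drawn uniformly from the interval $J_r(T_r)$, and
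let $\pi_r$ be the law of $(T_r',\Theta)$. By H\"older continuity, $G$ changes
by at most $C2^{-r}$, so $\int G\,\dd\pi_r\le Cr2^{-r}$ still holds. The
divergence of $\pi_r$ from $\mu\times\nu$ is the sum of $I(T_r';\Theta)$ and
the divergence of the law of $T_r'$ from $\mu$. By data processing and the
lower bound on $g$,
$$\KL(\pi_r\|\mu\times\nu)\le I(T_r;\Theta)+\frac{r}{\alpha}-H(J_r)+C.$$

First take the quantizer $\{J_a\}$. When we sum over $r$ and use
(\ref{info}), the entropies $H(J_a)$ with $a<A$ cancel, and we get
\begin{eqnarray*}
\sum_{r=1}^N\KL(\pi_r\|\mu\times\nu)
&\le&\frac{N^2}{2\alpha}-\sum_{r=A}^NH(J_r)+\frac{d}{2}(N-A)^2+CN\\
&\le&\frac{1-D}{\alpha}\cdot\frac{N^2}{2}+\frac{\kappa A^2+d(N-A)^2}{2}+CN.
\end{eqnarray*}
With the quantizer $\{Y_a\}$, the last bound holds with $dA^2$ in place of
$\kappa A^2$. We optimize $A$ as in (\ref{harmonic}) and take the better of
the two quantizers. The result is $F(D)N^2/2+CN$, and Lemma \ref{diverge}
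forces $F(D)>1$.

\step{The construction.} Let $0<D<1$ satisfy $F(D)>1$. For a large integer
$W$, put
$$V=\{0,\ldots,W-1\}^d,\qquad n=W^d,\qquad q=\max\{n^{\alpha/D},2dW\}.$$
Let $K$ consist of the sums $\sum_{m\ge 1}q^{-m}v_m$ with $v_m\in V$. Then
$K\subset[0,1/(2d)]^d$, so the sets $v+K$ are disjoint and Lemma \ref{convex}
applies.

Let $E\subset\calT$ be the Cantor set obtained by repeatedly replacing an
interval by $n$ equally spaced subintervals of relative length $n^{-1/D}$, the
outer two containing its endpoints. Its dimension is $D$. Labeling the
subintervals by $V$ gives a bijection $x:E\to K$ with
$|x(s)-x(t)|\asymp|s-t|^{\alpha'}$, where $\alpha'=D\ln q/\ln n\ge\alpha$.
Linear interpolation across the gaps of $E$ extends $x$ to an
$\alpha$--H\"older map of $\calT$ into the unit ball. As $W\to\infty$,
$$\gamma\equiv\alpha'(1+\beta)\to\max\left\{\alpha,\frac{D}{d}\right\}+\frac{D}{d},
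\qquad\frac{D}{\gamma}+\frac{1-D}{\alpha}\to F(D).$$
Fix $W$ for which the last quantity exceeds $1$.

Define the weights by (\ref{weights}), now with
$\Phi(s)=\varphi(x(s))+\dist(s,E)^\alpha$. The added term is a cusp of the
kind proposed in \cite{MK10}, placed on all of $E$. For $t\in E$, eq.\
(\ref{gap}) gives $h_{\theta(t)}(t)=0$ and
$$h_{\theta(t)}(s)\ge c\left[|x(s)-x(t)|^{1+\beta}+\dist(s,E)^\alpha\right],$$
so $t$ is the only zero. Suppose that the expression in square brackets is at
most $\eta\le 1$, and let $s'$ be a point of $E$ nearest to $s$. Then
$|s-s'|\le\eta^{1/\alpha}$, and hence
$|x(s')-x(t)|\le C\eta^{1/(1+\beta)}$. Thus $|s'-t|\le C\eta^{1/\gamma}$.
Since $\gamma\ge\alpha$, this part of $E$ is covered by
$C\eta^{D/\gamma-D/\alpha}$ intervals of length $\eta^{1/\alpha}$. The set of
such $s$ therefore has length at most $C\eta^{D/\gamma+(1-D)/\alpha}$. The
exponent exceeds $1$ and $g$ is bounded, so $\theta(t)$ has finite capacity.
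Proposition \ref{prop}(b) now applies. \epf

To summarize the case of two constraints, for densities bounded between
positive constants the supremum of the dimension is
$$D(2,\alpha)=\left\{\begin{array}{ll}
1-\alpha/2 & 0<\alpha\le 2/3\\
\frac{1}{2}\left[1-\alpha+\sqrt{(1-\alpha)(1+3\alpha)}\right] & 2/3\le\alpha<1.
\end{array}\right.$$
Thus, already in the plane studied in \cite{MK10}, the condensed region can
contain uncountably many rays $\{\bU(\theta(t))+m\,u(t):~m>0\}$, each with its
own condensing state.

\section{Applications}

We return to the tandem queues of Section 2. When only the total number of
customers is constrained, a jam can form only among the slowest servers. With
four suitable statistics, it can be placed at any one server, even the
fastest. In the following statement, the thresholds are allowed to depend on
$M$.

\begin{corollary}
\label{site}
Take the weights of Theorem \ref{all}, and let the $p_i$ be equally spaced in
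$\calT$. For every $M$ and every site $i_0$, there is a threshold vector $U$,
bounded uniformly in $M$ and $i_0$, such that
$$\Pr\left\{n_{i_0}\ge M,~\max_{i\ne i_0}n_i\le M^\gamma\ln^2M~\Big|~\bX\right\}\to 1$$
as $M\to\infty$, uniformly in $i_0$.
\end{corollary}

\pf Let $t=p_{i_0}$, $\theta=\theta(t)$ and $h_i=h_\theta(p_i)$. All sums over
$i$ below exclude $i_0$. By (\ref{cusp}), $h_i\ge cM^{-\gamma}$ for
$i\ne i_0$, and $\sum_i1/h_i\le C_3M$. Let $Q$ be the law under which
$\{n_i\}_{i\ne i_0}$ are independent and geometric with parameters $e^{-h_i}$.
The probability (\ref{prod}) is proportional to
$e^{-\theta\cdot S}Q(\{n_i\}_{i\ne i_0})$.

By Markov's inequality, $Q\{\sum_in_i\le 2C_3M\}\ge 1/2$. Hence there is a
point $v\in[0,CM]^k$ such that $\sum_iu(p_i)n_i\in v+[0,1]^k$ with
$Q$--probability at least $cM^{-k}$. Let $U=v/M+m\,u(t)$, where $m$ is a fixed
integer, and weigh each configuration by
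$e^{-\theta\cdot(S-MU)}Q(\{n_i\}_{i\ne i_0})$. The configurations with
$n_{i_0}=mM$ already give $\bX$ a weight of at least $cM^{-k}$. If an event
$\Omega$ depends only on the other sites, then summing a geometric series over
$n_{i_0}$ bounds the weight of $\Omega\cap\bX$ by $Q(\Omega)/(1-t)$. Thus
$$\Pr\{\Omega|\bX\}\le CM^kQ(\Omega).$$

Now $Q\{\max_in_i>M^\gamma\ln^2M\}\le Me^{-c\ln^2M}$. Also, for
$\lambda=\frac{1}{2}\min_{i\ne i_0}h_i$, the $Q$--mean of $e^{\lambda n_i}$ is
at most $h_i/(h_i-\lambda)\le e^{2\lambda/h_i}$, which gives
$Q\{\sum_in_i>3C_3M\}\le\exp(-cM^{1-\gamma})$. Both events are therefore
negligible given $\bX$. Outside the second one, the first constraint yields
$$n_{i_0}u_1(t)\ge mMu_1(t)-3C_3M\max u_1,$$
and so $n_{i_0}\ge M$ if $m$ was chosen large enough. \epf

A second application concerns the buffer overflow problem of \cite{MK10},
where the $n_i$ are the holding times of a one--way Markov chain. A code
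designed for the parameter $p_i^{\,y_j(p_i)}$ in place of $p_i$ has the ideal
length $u_j(p_i)n_i$ nats, plus a term that does not depend on $n_i$. So
$\bX$ is the event that $k$ mismatched encoders all overflow their buffers.
If the codes are exactly matched, the gap is a multiple of $\epsilon$ and
$\calC$ is empty. For three codes with any continuous mismatch, $\calC$ is a
null set, by Theorem \ref{null}. In contrast, for equally spaced $p_i$, there
are four codes with arbitrarily small mismatch for which the choice of buffer
sizes can single out any one holding time as the only macroscopic one in a
joint overflow.

\section*{Appendix A}

In this appendix, we prove Proposition \ref{prop}.

\step{The maximizer.} The function $\Lambda$ is convex and, by Fatou's lemma,
lower semicontinuous on $\calA$, with $\Lambda(0)=0$. So a maximizer $\theta$
exists, and $\Lambda(\theta)<\infty$. For $0<\lambda<1$, let
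$\theta_\lambda=(1-\lambda)\theta$. Its gap
$(1-\lambda)h_\theta+\lambda\epsilon$ is positive, and it decreases to
$h_\theta$ as $\lambda\downarrow 0$. The concave function
$\lambda\mapsto\calJ(\theta_\lambda,U)$ is maximal at $0$, so its derivative
$\theta\cdot\bU(\theta_\lambda)-\theta\cdot U$ is non--positive. Near
$\calZ_\theta$, the function $\theta\cdot u=\epsilon-h_\theta$ is bounded away
from zero. Monotone convergence thus shows that $\theta$ has finite capacity,
and that $\bU(\theta_\lambda)\to\bU(\theta)$ and
$\Lambda(\theta_\lambda)\to\Lambda(\theta)$.

On the first half of a segment from $\theta$ to any $\theta'\in\calA$, the gap
is at least $h_\theta/2$. We may therefore differentiate along this segment,
by dominated convergence. It follows that a point $\theta$ of finite capacity
is a maximizer if and only if
\begin{equation}
\label{normal}
(\theta'-\theta)\cdot[U-\bU(\theta)]\le 0\qquad\mbox{for all }\theta'\in\calA.
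\end{equation}
This holds in the situation of (b), since
$(\theta'-\theta)\cdot u(t)=-h_{\theta'}(t)\le 0$.

Let $\Gamma$ be the compact set consisting of the vectors $u(t)$ with
$t\in\calZ_\theta$, and of the negative unit vectors $-e_j$ with $\theta_j=0$.
If $\theta^\circ$ has small positive components, then $\theta^\circ-\theta$
has a negative inner product with every element of $\Gamma$. Hence the convex
cone generated by $\Gamma$ is closed. If it did not contain $U-\bU(\theta)$,
some vector $a$ would satisfy $a\cdot[U-\bU(\theta)]>0$ and $a\cdot v\le 0$
for $v\in\Gamma$. Adding a small multiple of $\theta^\circ-\theta$ makes the
latter inequalities strict. Then $\theta+\lambda a\in\calA$ for small
$\lambda>0$, contrary to (\ref{normal}). So there are finitely many
$t_l\in\calZ_\theta$ and $m_l\ge 0$ with
\begin{equation}
\label{kkt}
U\le\bU(\theta)+\sum_lm_lu(t_l),\qquad
\theta\cdot U=\theta\cdot\bU(\theta)+\sum_lm_l\epsilon(t_l).
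\end{equation}

\step{The lower bound.} Fix $\delta>0$, and tilt (\ref{prod}) by
$e^{\theta_\lambda\cdot S}$. Under the tilted law, $S/M$ tends to
$\bU(\theta_\lambda)$, by Chebyshev's inequality. Taking $\lambda$ small, we
get for large $M$
$$\Pr\{|S/M-\bU(\theta)|\le\delta\}\ge
\exp\{-M[\theta\cdot\bU(\theta)-\Lambda(\theta)+C\delta]\}.$$
To every configuration in this event, add $\lceil m_lM\rceil$ particles at a
fixed site whose parameter tends to $t_l$, for each $l$. For each $j$, add
also $\lceil C\delta M\rceil$ particles at a fixed site whose parameter tends
to a maximum point of $u_j$. Such sites exist because $\mu$ has support
$\calT$. This map is injective, and by (\ref{kkt}) its image lies in $\bX$. It
multiplies probabilities by at least
$\exp\{-M[\sum_lm_l\epsilon(t_l)+C\delta]\}$. Using (\ref{kkt}) again and
letting $\delta\to 0$, we obtain
$\Pr\{\bX\}\ge\exp\{-M\calJ(\theta,U)-o(M)\}$.

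\step{The upper bound.} Let $f$ be as in (a). For small $|\xi|$, let
$\Lambda(\theta;\xi)$ be defined like $\Lambda(\theta)$, with
$h_\theta-\xi f$ in place of $h_\theta$. Apply the Chernoff bound with
$\exp\{\theta_\lambda\cdot S+M\xi N_M(f)\}$, let $M\to\infty$, and then let
$\lambda\downarrow 0$. For $\delta\ge 0$ and real $b$, this gives
\begin{eqnarray}
& &\limsup_{M\to\infty}\frac{1}{M}\ln
\Pr\{\theta\cdot S/M\ge\theta\cdot U+\delta,~\xi N_M(f)\ge\xi b\}\nonumber\\
& &\qquad\le-\calJ(\theta,U)-\delta+[\Lambda(\theta;\xi)-\Lambda(\theta)-\xi b].
\label{chernoff}
\end{eqnarray}
On $\bX$ we have $\theta\cdot S/M\ge\theta\cdot U$. The choice $\delta=\xi=0$
therefore completes the evaluation of $\Pr\{\bX\}$. The derivative of the term
in square brackets at $\xi=0$ is $\int f\dd\rho_\theta-b$. If
$b\ne\int f\dd\rho_\theta$, that term is negative for small $\xi$ with the
sign of $b-\int f\dd\rho_\theta$. This proves (a).

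For (b), take $\xi=0$ and $\delta>0$ in (\ref{chernoff}). This shows that,
given $\bX$,
$$N_M(\theta\cdot u)\to\theta\cdot U=\int\theta\cdot u\,\dd\rho_\theta+m\,\theta\cdot u(t).$$
Since $\theta\cdot u(t)=\epsilon(t)>0$, this and (a) imply that $N_M(1)$ is
bounded in probability. Every continuous function is the sum of a multiple of
$\theta\cdot u$ and a uniform limit of continuous functions that vanish near
$t$. Statement (b) follows.

\section*{Appendix B}

In this appendix, we prove Lemma \ref{arc}. After an affine change of
variable, we may parametrize the curve by $[0,1]$. We write
$x=(x_1,x_\perp)\in\reals\times\reals^{d-1}$, and $|\cdot|_1$ denotes the
$\ell^1$ norm.

\step{The generator.} For $0\le i\le w^d$, let
$$z(i)=(16d\,i,~\tau_1(i),\ldots,\tau_{d-1}(i)),\qquad
\tau_l(i)=\dist(i,2w^l\ints).$$
Each $\tau_l$ changes by $\pm 1$ when $i$ increases by one, and it vanishes at
$i=0$ and $i=w^d$. Join $z(i)$ to $z(i+1)$ by $8d$ unit steps along $e_1$,
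then one step along each of the other axes, and then $8d$ more steps along
$e_1$. We call the resulting path the {\it zigzag}.

Next, fix a path that starts at the origin and visits each point of
$\{0,\ldots,W-1\}^{d-1}$ once. Follow it forward in the layer $x_1=0$,
backward in the layer $x_1=1$, and so on. Since $W$ is even, this traverses the
cube $\{0,\ldots,W-1\}^d$ and ends at $(W-1)e_1$.

The generator $v_0,\ldots,v_n$ consists of a zigzag, the cube, and another
zigzag, placed end to end. It is self--avoiding, it has $n$ steps, and it runs
from $0$ to $qe_1$. Every vertex satisfies
\begin{equation}
\label{thin}
|v_\perp|_1\le\frac{1}{8}\min\{v\cdot e_1,~q-v\cdot e_1\}.
\end{equation}
Indeed, in the first zigzag, a transversal coordinate can reach the value $j$
only after at least $8dj$ steps along $e_1$. The same holds for the second
zigzag read backward. In the cube, the left--hand side is at most $dw^d$ and
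the right--hand side is at least $2dw^d$.

\step{The vertices form a $W$--grid.} For the cube, $dW$ coordinate
hyperplanes suffice. For the zigzag, let $0\le i<w^d$ and $i_l=i\bmod w^l$.
There are signs $s_l$ such that $s_l\tau_l(i)\in\{i_l,i_l-w^l\}$. Consider the
$d$ linearly independent integer forms
$$s_1x_2,\qquad s_lx_{l+1}-s_{l-1}x_l\quad(2\le l\le d-1),\qquad
x_1-16d\,s_{d-1}x_d.$$
Each of the numbers $i_1$, $i_l-i_{l-1}$ and $i-i_{d-1}$ is determined by one
digit of $i$ in base $w$. Hence each form takes at most $4w$ values on the
points $z(i)$ with the given signs. Every vertex of the zigzag differs from
some such $z(i)$ by an element of $\{0,\ldots,16d\}\times\{-1,0,1\}^{d-1}$.
The number of sign patterns and of these offsets depends only on $d$. So the
two zigzags need at most $Cw\le CW$ hyperplanes, with $C$ and the coefficients
bounded in terms of $d$.

\step{The curve.} Let
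$\Delta=\{x:~|x_\perp|_1\le\frac{1}{2}\min(x_1,1-x_1)\}$, a polytope contained
in the unit ball. Choose signed permutation matrices $R_i$ with
$R_ie_1=v_{i+1}-v_i$, and let $\Delta_i=v_i+R_i\Delta$ for $0\le i<n$.

We first check that $\Delta_i\subset q\Delta$. This is clear for the first two
and the last two edges, which lie on the axis. The set $q\Delta$ is where the
function $\frac{1}{2}\min(x_1,q-x_1)-|x_\perp|_1$ is non--negative, and this
function is $1$--Lipschitz in $\ell^1$. By (\ref{thin}), it is at least $3/4$
at both endpoints of every other edge. Every point of $\Delta_i$ is within
$\ell^1$ distance $3/4$ of an endpoint, which proves the inclusion.

A point of $\Delta_i$ other than $v_i$ and $v_{i+1}$ determines its edge. The
direction of the edge is that of the coordinate farthest from $\ints$, and the
other coordinates of the edge are found by rounding. So $\Delta_i$ and
$\Delta_j$ are disjoint for $|i-j|\ge 2$, while $\Delta_{i-1}$ and $\Delta_i$
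meet only at $v_i$. Since these are polytopes, their tangent cones at $v_i$
meet only at the apex, and therefore
\begin{equation}
\label{angle}
|x-x'|\asymp|x-v_i|+|x'-v_i|\qquad(x\in\Delta_{i-1},~x'\in\Delta_i).
\end{equation}

By the contraction principle, there is a continuous curve $x:[0,1]\to\Delta$
from $0$ to $e_1$ with
$$x\left(\frac{i+t}{n}\right)=\frac{v_i+R_ix(t)}{q}\qquad(0\le i<n,~0\le t\le 1).$$
Its image satisfies the hypotheses of Lemma \ref{convex}, with
$V=\{v_0,\ldots,v_{n-1}\}$.

It remains to compare distances. Let $\alpha'=\ln q/\ln n$. For $t\ge 1/n$,
the point $x(t)$ stays away from $0$, so self--similarity gives
$|x(t)|\asymp t^{\alpha'}$ for all $t$. Likewise,
$|x(1-t)-e_1|\asymp t^{\alpha'}$. Now let $s\ne t$. If both lie in one
interval $[i/n,(i+1)/n]$, then rescaling it to $[0,1]$ does not change the
ratio $|x(s)-x(t)|/|s-t|^{\alpha'}$. After finitely many rescalings, the two
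points lie in different intervals. If these are not adjacent, both the
numerator and the denominator of the ratio are bounded between positive
constants. If they are adjacent, (\ref{angle}) and the two endpoint estimates
give $|x(s)-x(t)|\asymp|s-t|^{\alpha'}$. This proves the lemma.

\section*{References}

\begin{thebibliography}{99}

\bibitem{Evans96} Evans M R 1996 Bose--Einstein condensation in disordered
exclusion models and relation to traffic flow {\it Europhys. Lett.} {\bf 36} 13

\bibitem{Jackson57} Jackson J R 1957 Networks of waiting lines
{\it Oper. Res.} {\bf 5} 518

\bibitem{MK10} Merhav N and Kafri Y 2010 Bose--Einstein condensation in the
large deviations regime with applications to information system models
{\it J. Stat. Mech.} P02011 (arXiv:0912.3066)

\bibitem{SEM14} Szavits-Nossan J, Evans M R and Majumdar S N 2014 Condensation
transition in joint large deviations of linear statistics
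{\it J. Phys. A} {\bf 47} 455004 (arXiv:1406.3573)

\bibitem{Nam20} Nam K 2020 Large deviations and localization of the
microcanonical ensembles given by multiple constraints
{\it Ann. Probab.} {\bf 48} 2525 (arXiv:1809.04138)

\bibitem{EGLM24} Escobedo M, Germain P, La J and Menegaki A 2024 Entropy
maximizers for kinetic wave equations set on tori, arXiv:2412.16026

\bibitem{BL93} Borwein J M and Lewis A S 1993 Partially-finite programming in
$L_1$ and the existence of maximum entropy estimates
{\it SIAM J. Optim.} {\bf 3} 248

\bibitem{RKL16} Ringh A, Karlsson J and Lindquist A 2016 Multidimensional
rational covariance extension with applications to spectral estimation and
image compression {\it SIAM J. Control Optim.} {\bf 54} 1950
(arXiv:1507.01430)

\bibitem{BLP86} van den Berg M, Lewis J T and Pul\'e J V 1986 A general theory
of Bose--Einstein condensation {\it Helv. Phys. Acta} {\bf 59} 1271

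\bibitem{Najim02} Najim J 2002 A Cram\'er type theorem for weighted random
variables {\it Electron. J. Probab.} {\bf 7} no.\ 4

\bibitem{CT06} Cover T M and Thomas J A 2006 {\it Elements of Information
Theory} 2nd edn (Hoboken: Wiley)

\bibitem{CPT22} Carlier G, Pegon P and Tamanini L 2022 Convergence rate of
general entropic optimal transport costs, arXiv:2206.03347

\bibitem{EN22} Eckstein S and Nutz M 2022 Convergence rates for regularized
optimal transport via quantization, arXiv:2208.14391

\bibitem{Smolyak63} Smolyak S A 1963 Quadrature and interpolation formulas for
tensor products of certain classes of functions
{\it Soviet Math. Dokl.} {\bf 4} 240

\bibitem{Dudley74} Dudley R M 1974 Metric entropy of some classes of sets with
differentiable boundaries {\it J. Approx. Theory} {\bf 10} 227

\bibitem{Assouad83} Assouad P 1983 Plongements lipschitziens dans $\reals^n$
{\it Bull. Soc. Math. France} {\bf 111} 429

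\bibitem{Mattila95} Mattila P 1995 {\it Geometry of Sets and Measures in
Euclidean Spaces} (Cambridge: Cambridge University Press)

\end{thebibliography}

\end{document}
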